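# Label Propagation with the Graph-based Kernel Machine: The Critical Exponent Is 2d/(d+1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph-based Kernel Machine (GKM) adds a graph penalty with smoothness function $|t|^p$ to a Gaussian kernel machine, so that labels spread through unlabeled data. We ask for which $p$ they actually spread, when finitely many labels accompany a growing sample in dimension $d$ and the bandwidth shrinks. The answer is: exactly for $p>2d/(d+1)$. Above this threshold, with a suitable trade-off parameter, the rescaled score converges to the solution of a screened, density-weighted $p$-Poisson equation with point sources. At or below it, for every choice of parameters, the score is to leading order a constant plus spikes at the labels. Thus the choice $p=1$, recommended for GKM, fails in every dimension $d\ge2$. The choice $p=2$, which gives the Laplacian SVM, is the smallest that works in all dimensions.

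## 1 Introduction

Graph-based semi-supervised learning aims to carry a few labels across a large unlabeled sample. Its classical form does not survive the large-sample limit. Harmonic interpolation develops spikes at the labels and becomes flat elsewhere (Nadler et al., 2009). Interpolation with a $p$-th power penalty avoids this only when $p>d$ (El Alaoui et al., 2016; Slepčev and Thorpe, 2019).

The GKM of Le et al. (2016) combines a squared norm in a reproducing kernel Hilbert space (RKHS), a Lipschitz loss, and a $p$-th power penalty on a fully connected Gaussian graph. Those authors allow every $p\ge1$ and analyze the optimization error. In their experiments the graph and the kernel share one bandwidth, and $p=1$ is preferred. We study the minimizer itself: *for which $p$ does it propagate labels?*

The theory of graph interpolation does not answer this. In GKM each label supplies a bounded amount of coefficient mass, the graph term transports that mass, and the RKHS norm acts as an absorption term. The competition between transport and absorption has its own critical exponent,
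$$p_*=\frac{2d}{d+1}.$$

The main obstacle is the RKHS. For $p\le d$ the limit has infinite energy, so convergence of energies does not identify it. Nonlinear equations with point sources are usually treated by truncation and comparison. However, members of a Gaussian RKHS are analytic, and truncation leaves the space. We instead localize a square root of the kernel, and use truncation only after passing to a limit.

Our contributions are the following.

- For $1\le p\le p_*$, no trade-off parameters give a nonconstant limit away from the labels. With hinge loss, unbalanced labels and a strong graph term, the classifier tends to the majority label.
- For every $p>p_*$, we identify a nonconstant continuum limit. When $p\le d$, every label determines its sign on a neighborhood.
- Both results hold almost surely for all vanishing bandwidths, down to the connectivity scale times a power of $\log n$.

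## 2 Related Work

Manifold regularization and the Laplacian SVM (LapSVM) are due to Belkin et al. (2006). GKM extends them to general $p$.

Slepčev and Thorpe (2019) studied the graph $p$-energy without an RKHS term, using the framework of García Trillos and Slepčev (2016). At bandwidth $\sigma$, finitely many labels are retained if $n\sigma^p\to0$, which forces $p>d$. They are forgotten if $n\sigma^p\to\infty$. A modified model in the same paper removes the bandwidth restriction for $p>d$.

Treating labels as sources is the idea of Poisson learning (Calder et al., 2020). Bungert et al. (2024) proved its continuum limit, with rates, for the linear equation and bandwidths above roughly $(\log n/n)^{1/(3d)}$. These are the closest works to ours, and neither has an RKHS term. Our results show that GKM, and in particular LapSVM, already has a limit of this type.

The number $p_*$ is classical for differential equations. For $-\Delta_pv+|v|^{q-1}v=0$, isolated singularities become removable at $q=d(p-1)/(d-p)$ (Vázquez and Véron, 1980; Friedman and Véron, 1986), and $q=1$ gives $p_*$. Our contribution is to prove that this exponent governs the finite-sample kernel machine.

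Several tools are borrowed. Lemmas 4 and 5 adapt classical arguments, in particular those of Kichenassamy and Véron (1986). Lemma 6 follows the compactness method of Avellaneda and Lin (1987). The treatment of $p=1$ follows Anzellotti (1983), and the transport map below follows Calder and García Trillos (2022).

## 3 Graph Setting for Semi-supervised Learning

Let $d\ge2$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. We identify functions on a torus with periodic functions. Fix distinct points $P=\{x_1,\dots,x_l\}$ with labels $y_i\in\{-1,1\}$. The unlabeled points $x_{l+1},\dots,x_n$ are i.i.d. with a continuous positive density $\rho$.

The kernel is the periodic Gaussian
$$K(x,x')=\sum_{j\in\mathbb Z^d}e^{-|x-x'+j|^2/(2\sigma^2)},\qquad V=\int_{\mathbb T}K(x,\cdot)=(2\pi\sigma^2)^{d/2}.$$
The edge set $\mathcal E$ contains all unordered pairs except pairs of labeled points. The edge $\{i,j\}$ has weight $K(x_i,x_j)$. We assume that
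$$n^{-1/d}(\log n)^{d+2}\le\sigma=\sigma_n\to0. \tag{1}$$
Write $\Lambda=\log(1/\sigma)$, and let $G_h$ be the density of $N(0,h^2I)$. Constants in $\lesssim$ do not depend on $n$, and estimates are asserted for large $n$.

To turn sums into integrals, cut $\mathbb T$ into equal cubes of side $\asymp n^{-1/d}(\log n)^{3/4}$. Let $\rho_n$ be the histogram density of the data. Each cube has expected count $\gtrsim(\log n)^{3/2}$. By Chernoff's bound and Borel–Cantelli, $\rho_n\to\rho$ uniformly, almost surely. **All results below hold on this event.**

Split each cube into pieces of equal volume, one for each data point in it, and let $T$ send each piece to its point. Then $T$ pushes $\rho_n\,dx$ to the empirical measure. By (1),
$$|Tx-x|\le\delta\sigma,\qquad\text{where }\ \delta\Lambda^{d+1}\to0. \tag{2}$$

## 4 Label Propagation in the Graph-based Kernel Machine

We first identify the two parameters that control GKM. We then write its optimality condition at an arbitrary scale and state the convergence results. Proofs are in the appendix.

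### 4.1 Optimization Problem

Let $\mathcal H$ be the RKHS of $K$, and let $\ell(y,\cdot)$ be convex and 1-Lipschitz. For $p\ge1$ and $C,C'>0$, the GKM score $f_n$ minimizes
$$\frac12\|f\|_{\mathcal H}^2+\frac Cl\sum_{i\le l}\ell(y_i,f(x_i))+\frac{C'}{|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}K(x_i,x_j)|f(x_i)-f(x_j)|^p. \tag{3}$$
Both $C$ and $C'$ may depend on $n$. Define
$$u_n=\frac{f_n}{CV},\qquad \beta=\frac{pn^2}{2|\mathcal E|}C'C^{p-2}(V\sigma)^p,\qquad \kappa=\beta\sigma^{2d-p(d+1)}\asymp C'C^{p-2}\sigma^{2d}.$$
The parameter $\beta$ measures the strength of the graph term at distance one, and $\kappa$ measures it at distance $\sigma$.

For example, let $f_n^0$ be the supervised solution, obtained with $C'=0$. It combines the $l$ labeled kernels with coefficients of total absolute value at most $C$. Since $\sum_jK(x,x_j)\lesssim nV$, its graph penalty is $\lesssim C'C^pV^2$. Strong convexity then gives
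$$\|f_n-f_n^0\|_{\mathcal H}\lesssim C\sqrt\kappa. \tag{4}$$

This suggests the threshold. Mass should leave the labels when $\kappa$ is large, and it should avoid spreading uniformly when $\beta$ is bounded. The conditions $\kappa\to\infty$ and $\beta\lesssim1$ are compatible exactly when $p>p_*$.

### 4.2 Optimality Condition at Different Scales

A *zoom* is a sequence $v_n(x)=u_n(x_0+rx)/N$, where $N=N_n\ge\sigma^A$ for some fixed $A$, of one of two types.

- **Global:** $r=1$ and $x_0=0$. The limit space is $\Omega=\mathbb T$, its punctures are the points of $P$, and $a=c_p\rho^2$.
- **Local:** $x_0\in P$ and $\sigma^{1-\varepsilon}\le r=r_n\to0$ for some fixed $\varepsilon>0$. The limit space is $\Omega=\mathbb R^d$, its only puncture is $0$, and $a=c_p\rho(x_0)^2$.

Here $c_p=\int|z_1|^pG_1(z)\,dz$. Let $\Omega'$ be $\Omega$ without its punctures.

The function $v_n$ lives on a torus of side $1/r$, where the bandwidth is $h=\sigma/r$. Express $T$, $\rho_n$ and the data in these coordinates, and set
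$$\tilde\varphi=\varphi\circ T,\qquad D\varphi(x,z)=\frac{\tilde\varphi(x+hz)-\tilde\varphi(x)}h,$$
$$d\pi=\omega\,dz\,dx,\qquad \omega(x,z)=\rho_n(x)\rho_n(x+hz)\,G_1\!\Big(\frac{T(x+hz)-Tx}{h}\Big).$$
Here $x$ ranges over the torus and $z$ over $\mathbb R^d$. We put $\omega=0$ when the two ends are distinct labeled points, which affects only $|z|\gtrsim1/\sigma$. Then $\omega\lesssim e^{-|z|^2/4}$, $\omega\gtrsim1$ for $|z|\le2$, and $\omega\to a(x)G_1(z)/c_p$ locally uniformly.

Stationarity in (3) gives $f_n=\sum_i\alpha_iK(x_i,\cdot)$. Hence $v_n=G_h*\nu$, where $\nu=(CNr^d)^{-1}\sum_i\alpha_i\delta_{x_i}$. The equations for the coefficients say that, for every $\varphi$,
$$m_n\int\varphi\,d\nu+\int F\,D\varphi\,d\pi=\theta_n\sum_{i\le l}q_i\varphi(x_i),\qquad m_n=\frac{r^pN^{2-p}}\beta,\quad\theta_n=\frac{r^{p-d}N^{1-p}}\beta. \tag{5}$$
Here $-lq_i$ is a subgradient of $\ell(y_i,\cdot)$ at $f_n(x_i)$, so $\sum_i|q_i|\le1$. The edge flux is $F=|Dv_n|^{p-2}Dv_n$. For $p=1$ this means $|F|\le1$ and $F\,Dv_n=|Dv_n|$.

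Taking $\varphi=1$ gives $\int u_n=\sum_iq_i$. The graph term therefore moves mass without creating any, and we measure the score in $L^1$.

We say that GKM **propagates labels** if $u_n/N_n$ has a nonconstant limit point in $L^1_{\rm loc}(\mathbb T\setminus P)$, for some $A$ and some $N_n\ge\max(\|u_n\|_1,\sigma^A)$. The floor $\sigma^A$ only discards scores smaller than every power of $\sigma$.

### 4.3 Convergence Analysis

The first lemma shows that the graph energy controls all derivatives of the score, up to logarithms. Write $\varphi^*(x)=\sup_{|x'-x|\le h}|\varphi(x')|$. A quantity is *negligible* if it is $O(\sigma^j)$ for every $j$.

**Lemma 1.** *Let $v=v_n$ be a zoom. Let $0<W\lesssim1$ satisfy $W(x')\lesssim W(x)(1+|x-x'|/h)^M$ for a fixed $M$, and put $E=\|W(x)Dv\|_{L^p(\pi)}$. Up to negligible terms,*
$$\|W(v-\tilde v)\|_p+\|W(v-G_h*v)\|_p+h\|W\nabla G_h*v\|_p\lesssim hE,$$
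$$\|W(\nabla^jv)^*\|_p\lesssim\Lambda^{d+j}h^{1-j}E\qquad\text{for each fixed }j\ge1.$$

This bounds the height of the spikes.

**Lemma 2.** *For a global zoom, either $\|v_n\|_\infty\le2|\int v_n|+1$ or $\|v_n\|_\infty^{p-1}\le\theta_nQ_n$. Here $Q_n=\sigma^{p-d-o(1)}$ if $p\le d$, and $Q_n=O(1)$ if $p>d$.*

We next describe the limits of zooms. For $m\ge0$, an *$m$-solution* is a function $v$ on $\Omega'$ with a vector field $Z$, such that $mv\in L^2_{\rm loc}$, $\operatorname{div}Z=mv$, and the following holds.

- If $p>1$, then $v\in W^{1,p}_{\rm loc}$ and $Z=a|\nabla v|^{p-2}\nabla v$.
- If $p=1$, then $v\in BV_{\rm loc}$, $|Z|\le a$, and for all $0\le\chi\in C_c^\infty(\Omega')$,
$$\int\chi a|\nabla v|+m\int\chi v^2\le-\int vZ\cdot\nabla\chi. \tag{6}$$

If $v$ is integrable near a puncture, its *charge* there is $m\int v\varphi+\int Z\cdot\nabla\varphi$. Here $\varphi$ is any smooth compactly supported function equal to $1$ near that puncture and $0$ near the others.

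The following lemma is the main step.

**Lemma 3.** *Let a zoom $v_n$ be bounded in $L^1_{\rm loc}(\Omega')$, with $m_n\to m\in[0,\infty]$. Then a subsequence converges in $L^1_{\rm loc}(\Omega')$. The limit is $0$ if $m=\infty$, and an $m$-solution otherwise. In the latter case, if the convergence also holds in $L^1$ near the puncture $x_i$, the charge there is $\lim\theta_nq_i$.*

Two lemmas describe these solutions near a puncture, which we place at $0$. Let $B_t=\{|x|<t\}$ and $S_t=\{t<|x|<2t\}$.

**Lemma 4.** *Suppose that an $m$-solution satisfies, at every puncture,*
$$t^{-1}\int_{S_t}|Z|\to0\qquad(t\to0). \tag{7}$$
*If $\Omega=\mathbb R^d$, suppose also that $\int_{B_t}|v|\lesssim t^\tau$ for some $\tau<d+1-d/p$. Then $v$ is constant. Moreover, for $p\le p_*$, condition (7) holds whenever $v$ is integrable near the puncture.*

For $1<p\le d$, let $s=(d-p)/(p-1)$. Let $\Gamma$ be the positive multiple of $|x|^{-s}$, or of $-\log|x|$ when $p=d$, that satisfies $-\Delta_p\Gamma=\delta_0$. Note that $s<d$ exactly when $p>p_*$.

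**Lemma 5.** *Let $p_*<p\le d$. There is $\gamma=\gamma(p,d)\in(0,d-s)$ with the following property. Suppose that an $m$-solution has charge $b$ at $0$ and satisfies $\int_{B_t}|v|\lesssim t^{d-s-\gamma}$ for small $t$. Define $\lambda$ by $a(0)|\lambda|^{p-2}\lambda=b$. Then, as $x\to0$ and $t\to0$,*
$$\frac{v(x)}{\Gamma(x)}\to\lambda,\qquad t^{-1}\int_{S_t}\big|Z-b|\nabla\Gamma|^{p-2}\nabla\Gamma\big|\to0.$$

Combining these lemmas excludes concentration of mass at every scale.

**Lemma 6.** *Let a global zoom $U_n$ satisfy $|\int U_n|\lesssim1$ and $\|U_n\|_\infty\le\sigma^{\tau'-d}$, where $0<\tau<\tau'<d$ are fixed. Assume one of the following:*

*(a) $p\le p_*$ and $\tau<1$;*

*(b) $p_*<p\le d$, $\tau=d-s-\gamma$ and $\theta_n\lesssim1$.*

*Then $\int_{B_t(x_i)}|U_n|\lesssim t^\tau$ for all $t>0$ and $i\le l$, where the balls are taken in $\mathbb T$.*

We can now state the two sides of the threshold.

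**Theorem 1.** *Let $1\le p\le2d/(d+1)$.*

*(i) For arbitrary sequences $C,C'$ and any $N_n\ge\max(\|u_n\|_1,\sigma^A)$, the sequence $u_n/N_n$ is precompact in $L^1_{\rm loc}(\mathbb T\setminus P)$, and every limit point is constant.*

*(ii) Take the hinge loss, fix $C$, and let $\kappa\ge\sigma^{-\varepsilon}$ for some $\varepsilon>0$. Then $u_n\to\frac1l\sum_iy_i$ in $L^1(\mathbb T)$. If $\sum_iy_i\ne0$, then $\operatorname{sign}f_n$ converges in measure to the majority label.*

**Theorem 2.** *Let $p>2d/(d+1)$. Take the hinge loss, fix $C$, and let $\beta^{-1/(p-1)}\to m\in[0,\infty)$. If $m=0$, assume also that $\sum_iy_i=0$ and $\beta\le\sigma^{-A}$ for some $A$. Then $\beta^{1/(p-1)}u_n$ converges in $L^1(\mathbb T)$ to a nonconstant distributional solution $v$ of*
$$mv-c_p\operatorname{div}\big(\rho^2|\nabla v|^{p-2}\nabla v\big)=\frac1l\sum_{i\le l}y_i\delta_{x_i}, \tag{8}$$
*with $\int v=0$ when $m=0$. With this normalization:*

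*(i) If $p>d$, then $v$ is the unique solution in $W^{1,p}(\mathbb T)$.*

*(ii) If $p\le d$, then $v$ is the unique solution in $W^{1,p}_{\rm loc}(\mathbb T\setminus P)$ that is $O(\Gamma(x-x_i))$ near each label. Moreover,*
$$\frac{v(x)}{\Gamma(x-x_i)}\to y_i\big(l\,c_p\,\rho(x_i)^2\big)^{-1/(p-1)}\qquad(x\to x_i).$$

In Theorem 2, $\operatorname{sign}f_n\to\operatorname{sign}v$ in measure on $\{v\ne0\}$. Together, the theorems answer our question.

**Corollary.** *GKM with hinge loss propagates labels for some choice of $C,C'$ if and only if $p>2d/(d+1)$.*

## 5 Suitability of Smoothness Function and Loss Function

The threshold sorts the smoothness functions as follows.

- **$p=1$** does not propagate labels in any dimension $d\ge2$.
- **$1<p<2$** can propagate them exactly when $d<p/(2-p)$.
- **$p\ge2$** can propagate them in every dimension. For $p=2$, balanced labels and $m=0$, equation (8) is the continuum equation of Poisson learning. It is therefore also a continuum limit of LapSVM.

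Theorem 1(i) covers all five losses of Le et al. (2016). The other statements use the hinge loss only through its slope near $0$. They hold unchanged for the L1 loss, and for the smooth hinge and $\varepsilon$-insensitive losses with parameter below $1$. For the logistic loss, Theorem 1(ii) and the case $m>0$ of Theorem 2 hold with the sources $y_i/l$ replaced by $y_i/(2l)$.

For fixed $C$, the scaling that gives $m>0$ is
$$C'\asymp\sigma^{-p(d+1)}.$$
For $p\ge2$, the stochastic gradient guarantee of Le et al. requires $C'C^{p-2}\lesssim1$. Then $\kappa\lesssim\sigma^{2d}$, and by (4) the minimizer is asymptotically the supervised one. In our regime, that guarantee reaches the scaling of Theorem 2 only for $p_*<p<2$.

## 6 Conclusion

With finitely many labels, GKM propagates labels exactly above the exponent $2d/(d+1)$. This exponent stays below $2$ in every dimension, in contrast with the threshold $d$ for graph interpolation.

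The results concern exact minimizers on the flat torus and give no convergence rate. Theorem 1(i) describes the leading order of the score. When its constant is zero, lower-order terms can still determine the sign. We have also not identified that constant in the window $1\lesssim\kappa\le\sigma^{-o(1)}$.

## A Appendix on Convergence Analysis

**Preliminary bounds.** For a zoom, let $k=G_{h/\sqrt2}$ and $g=k*\nu$. Then $v=k*g$ and $\int v\,d\nu=\|g\|_2^2$. When $r=N=1$, testing (5) with $v$ gives
$$\|g\|_2^2\le\|v\|_\infty\lesssim\sigma^{-d/2}\|g\|_2.$$
It follows that, in any zoom, $\|g\|_2$, $\|v\|_\infty$, $\|F\|_\infty$, $\theta_n/m_n$ and the volume of the torus are bounded by a fixed power of $1/\sigma$. We call these the *polynomial bounds*. Since $\sigma\le h\le\sigma^\varepsilon$ for some $\varepsilon>0$, they are also polynomial in $1/h$.

**Standard elliptic facts.** Let $p>1$, and let $a$ lie between positive constants. We use three facts about $\operatorname{div}(a|\nabla\psi|^{p-2}\nabla\psi)=e$ (Serrin, 1964; Tolksdorf, 1984; Heinonen et al., 1993).

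- **(E1)** For $e=0$, a nonnegative subsolution in $B_{2t}$ satisfies
$$\sup_{B_t}\psi+t\Big(t^{-d}\int_{B_t}|\nabla\psi|^p\Big)^{1/p}\lesssim t^{-d}\int_{B_{2t}}\psi.$$
- **(E2)** Solutions have interior Hölder bounds in terms of $\|\psi\|_p$ and $\|e\|_\infty$.
- **(E3)** For constant $a$ and $e=0$, solutions are $C^1$ and obey the strong maximum principle. They are called $p$-harmonic.

### Proof of Lemma 1

For $|z|\le1$, split the increment $hz$ into $hz'$ and $h(z-z')$, and average over $|z'|\le1$. Since $\omega\gtrsim1$ on $|z|\le2$, this gives $\|W(\tilde v(\cdot+hz)-\tilde v)\|_p\lesssim hE$. Chaining such steps gives, for all $z$,
$$\|W(\tilde v(\cdot+hz)-\tilde v)\|_p\lesssim h(1+|z|)^{M+1}E. \tag{9}$$

Let $\phi$ be a Schwartz function whose Fourier transform equals $1$ on the unit ball. Put $\phi_t=t^{-d}\phi(\cdot/t)$ with $t=h/\Lambda$. We have $\hat v(\xi)=e^{-h^2|\xi|^2/4}\hat g(\xi)$, and $e^{-\Lambda^2/8}$ is negligible. Hence $v-\phi_t*v$ and each of its derivatives are uniformly negligible. We omit such terms below.

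Let $X=\|W\nabla v\|_p$, and write $\nabla^jv=\nabla^{j-1}\phi_t*\nabla v$. For every $L$,
$$(\nabla^{j-1}\phi_t)^*(y)\lesssim t^{1-j-d}(1+|y|/h)^{-L}.$$
Minkowski's inequality and the condition on $W$ give
$$\|W(\nabla^jv)^*\|_p\lesssim\Lambda^{d+j-1}h^{1-j}X,\qquad\text{and hence}\qquad\|W(v-\tilde v)\|_p\lesssim\delta h\Lambda^dX. \tag{10}$$

Now write $\nabla v=\nabla\phi_t*\tilde v+\nabla\phi_t*(v-\tilde v)$. The kernel $\nabla\phi_t$ has mean zero, and $\int|\nabla\phi_t(y)|(1+|y|/h)^{M+1}dy\lesssim\Lambda/h$. By (9) and (10),
$$X\lesssim\Lambda E+\delta\Lambda^{d+1}X.$$
By (2) the last term can be absorbed, so $X\lesssim\Lambda E$.

Substitution in (10) proves the derivative bounds and $\|W(v-\tilde v)\|_p\lesssim hE$. Thus (9) also holds with $v$ in place of $\tilde v$. Integrating it against $G_1(z)$ and $|\nabla G_1(z)|$ gives the two remaining bounds. ∎

### Proof of Lemma 2

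Use Lemma 1 with $W=1$. Testing (5) with $v$ gives $E^p\le\theta_n\|v\|_\infty$. Convolution with $\phi_t$ maps $L^q$ to $L^\infty$ with norm $\lesssim t^{-d/q}$, and it reproduces $v$ up to a negligible error.

For $p<d$, the Sobolev–Poincaré inequality with $q=pd/(d-p)$ therefore gives, up to negligible terms,
$$\Big\|v-\int v\Big\|_\infty\lesssim(\Lambda/\sigma)^{(d-p)/p}\Lambda E.$$
For $p=d$, taking $q$ arbitrarily large gives the bound $\sigma^{-o(1)}E$. For $p>d$, apply Morrey's inequality to $G_h*v$ and use $\|v-G_h*v\|_\infty\lesssim t^{-d/p}\sigma E$. This gives the bound $O(E)$.

In all cases, with $Q_n$ as stated,
$$\|v\|_\infty\le\Big|\int v\Big|+\tfrac12\big(Q_n\theta_n\|v\|_\infty\big)^{1/p}+o(1).$$
If the first alternative fails, this inequality implies the second. ∎

### Proof of Lemma 3

Fix $\zeta\in C_c^\infty(\Omega')$ with $0\le\zeta\le1$, and put $w=\zeta+h^{1/2}$ on the rescaled torus. Every fixed nonnegative power of $w$ is an admissible weight in Lemma 1. Let $M$ be a constant that is large compared with the exponents in the polynomial bounds. Dropping the index of $v_n$, set
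$$E=1+\|w^MDv\|_{L^p(\pi)},\qquad Y=\|w^{M-1}\tilde v\|_p.$$

**Step 1: localizing the RKHS norm.** Let $\chi\ge0$ be smooth, with $|\nabla^j\chi|\lesssim w^{pM-j}$ for every $j\ge0$. Test (5) with $\varphi=k*(\chi g)$. The RKHS term then has a sign:
$$\int\varphi\,d\nu=\int\chi g^2\ge0.$$
Within a fixed distance of each label, $\chi\lesssim h^{pM/2}$. By the polynomial bounds and the Gaussian decay of $k$, the right side of (5) is $o(m_n)$.

We now estimate $R=\varphi-\chi v$. In the integral $\varphi(x)=\int k(y)\chi(x-y)g(x-y)\,dy$, expand $\chi(x-y)$ to order $J-1$. Since $|\nabla^J\chi|\lesssim h^{-J/2}$, the remainder contributes $O(h^{(J-d)/2}\|g\|_2)$ uniformly. For large fixed $J$, its effect on (5) is $o(1)$.

A polynomial times a Gaussian is a combination of derivatives of that Gaussian. So for each multi-index $I$,
$$((-y)^Ik)*g=h^{|I|}P_I(h\nabla)v,$$
where $P_I$ is a fixed polynomial of degree at most $|I|$. It has no constant term when $|I|=1$. Using $h/w\le h^{1/2}$, we obtain, apart from the remainder,
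$$\frac{|R|}h\lesssim h^{1/2}w^{(p-1)M}\Big(w^{M-1}|v|+w^M\sum_{1\le j<J}h^{j-1}|\nabla^jv|\Big).$$
Bound $|DR|$ by the sum of the values of $|R|/h$ at the two ends of the edge. Hölder's inequality and Lemma 1 give
$$\int|F||DR|\,d\pi\lesssim h^{1/2}E^{p-1}(Y+\Lambda^{d+J}E)+o(1).$$
Finally, $D(\chi v)=\tilde\chi(x)Dv+\tilde v(x+hz)D\chi$. Equation (5) becomes
$$m_n\int\chi g^2+\int\tilde\chi|Dv|^pd\pi=-\int F\,\tilde v(x+hz)\,D\chi\,d\pi+o(1)\big(m_n+E^p+E^{p-1}Y\big). \tag{11}$$

**Step 2: a local energy bound.** We have $|D\chi|\lesssim w(x)^{pM-1}(1+|z|)^{pM}$. So the integral on the right of (11) is $O(E^{p-1}Y)$.

To bound $Y$, let $\bar v=G_h*v$ and $\bar Y=\|w^{M-1}\bar v\|_p$. Lemma 1 gives
$$Y\le\bar Y+O(h^{1/2}E),\qquad\|w^M\bar v\|_{W^{1,p}}\lesssim E+\bar Y.$$
Put $q=pd/(d-1)$, and define $\vartheta\in[0,1)$ by $1/p=\vartheta/q+1-\vartheta$. Let $M'=M-1/(1-\vartheta)$. Then
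$$\|w^{M'}\bar v\|_1\lesssim\|w^{M'}v\|_1\lesssim1.$$
The last bound uses the hypothesis on $\operatorname{supp}\zeta$, and $w=h^{1/2}$ with the polynomial bounds elsewhere. By the Hölder and Sobolev inequalities,
$$\bar Y\le\|w^M\bar v\|_q^{\vartheta}\,\|w^{M'}\bar v\|_1^{1-\vartheta}\lesssim(E+\bar Y)^\vartheta.$$
Thus $\bar Y\lesssim E^\vartheta$ and $Y\lesssim E^\vartheta+h^{1/2}E$. Taking $\chi=w^{pM}$ in (11) and absorbing terms yields
$$m_n\int w^{pM}g^2+E^p\lesssim1+o(m_n). \tag{12}$$

If $m=\infty$, then $g_n\to0$ in $L^2_{\rm loc}(\Omega')$, since $\zeta$ is arbitrary. The same follows for $v_n=k*g_n$, because distant contributions are negligible.

From now on let $m<\infty$. Then $\bar v_n$ is bounded in $W^{1,p}_{\rm loc}(\Omega')$. Along a subsequence, $\bar v_n$, $v_n$ and $\tilde v_n$ converge in $L^p_{\rm loc}$ to a common limit $v$. It lies in $W^{1,p}_{\rm loc}$, or in $BV_{\rm loc}$ when $p=1$. If $m>0$, then also $g_n\rightharpoonup v$ in $L^2_{\rm loc}$.

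**Step 3: identifying the limit.** Let $p'$ be the conjugate exponent, and define
$$Z_n(x)=\int zF\omega\,dz,\qquad a_n(x)=\max_{|\xi|=1}\int|z\cdot\xi|^p\omega\,dz.$$
Then $a_n\to a$ locally uniformly. By Hölder's inequality,
$$a_n^{1-p'}|Z_n|^{p'}\le\int|Dv_n|^p\omega\,dz\quad(p>1),\qquad|Z_n|\le a_n\quad(p=1). \tag{13}$$
Pass to a local weak limit $Z$ in $L^{p'}$, weak-* when $p=1$.

Let $\varphi\in C_c^\infty(\Omega)$ be constant near each puncture. Both $D\varphi$ and $D(G_h*\varphi)$ equal $z\cdot\nabla\varphi(x)+o(1)(1+|z|)^2$. Points $x$ outside a fixed neighborhood of $\operatorname{supp}\nabla\varphi$ contribute negligibly to the integrals. Testing (5) with $G_h*\varphi$ therefore gives
$$m_n\int v_n\varphi+\int Z\cdot\nabla\varphi=\theta_n\sum_iq_i\varphi(x_i)+o(1).$$
This proves $\operatorname{div}Z=mv$ in $\Omega'$, and also the assertion about charges.

Next take $0\le\chi\in C_c^\infty(\Omega')$, and choose $\zeta=1$ near its support. Then (11) applies. By (9), $\tilde v_n(x+hz)-v(x)\to0$ in $L^p(\pi)$, locally in $x$ and with any polynomial weight in $z$. Using weak lower semicontinuity for $\int\chi g_n^2$, we get
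$$\limsup\int\chi|Dv_n|^pd\pi\le-\int vZ\cdot\nabla\chi-m\int\chi v^2. \tag{14}$$
Also $Dv_n\to z\cdot\nabla v$ in distributions. By lower semicontinuity, the left side of (14) is at least $\int\chi a|\nabla v|^p$. For $p=1$ this proves (6), and (13) gives $|Z|\le a$.

For $p>1$, the right side of (14) equals $\int\chi Z\cdot\nabla v$. By (13), the left side is also at least $\int\chi a^{1-p'}|Z|^{p'}$. Hence
$$\int\chi\Big(\frac ap|\nabla v|^p+\frac{a^{1-p'}}{p'}|Z|^{p'}-Z\cdot\nabla v\Big)\le0.$$
The equality case of Young's inequality gives $Z=a|\nabla v|^{p-2}\nabla v$. ∎

### Proof of Lemma 4

Let $[v]_L$ be the truncation of $v$ to $[-L,L]$. We claim that, for $0\le\chi\in C_c^\infty(\Omega')$,
$$\int\chi a|\nabla[v]_L|^p\le\int|[v]_L|\,|Z|\,|\nabla\chi|. \tag{15}$$
For $p>1$, test the equation with $\chi[v]_L$ and use $mv[v]_L\ge0$.

For $p=1$, put $\eta=v-[v]_L$. Testing with $\chi$ times a mollification of $\eta$, and using $|Z|\le a$, gives
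$$-\int\eta Z\cdot\nabla\chi-m\int\chi v\eta\le\int\chi a|\nabla\eta|.$$
Together with (6) and the coarea identity $|\nabla v|=|\nabla[v]_L|+|\nabla\eta|$, this proves (15).

Let $M_t=t^{-d}\int_{t/2<|x|<4t}|v|$. For $p>1$, the positive and negative parts of $v$ are subsolutions, because $m\ge0$. By (E1),
$$t^{-1}\int_{S_t}|Z|\lesssim t^{d-p}M_t^{p-1},\qquad t^{-1}\int_{S_t}|v||Z|\lesssim t^{d-p}M_t^p. \tag{16}$$
For $p=1$ both bounds follow from $|Z|\le a$.

In (15), let $\chi$ vary only on a small shell around each puncture and, when $\Omega=\mathbb R^d$, on one large shell. The contributions of the small shells tend to zero by (7). That of the large shell is $O(t^{d-p+p(\tau-d)})$, which tends to zero by the condition on $\tau$. So every truncation of $v$ is constant on the connected set $\Omega'$, and $v$ is constant.

Finally, integrability near a puncture gives $M_t=o(t^{-d})$. For $1<p\le p_*$, the first bound in (16) is then $o(t^{2d-p(d+1)})=o(1)$. For $p=1$ it is $O(t^{d-1})$. This proves (7). ∎

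### Proof of Lemma 5

Define
$$H_\psi(t)=t^{s+1}\Big(t^{-d}\int_{S_t}|\nabla\psi|^p\Big)^{1/p}.$$
The *flux* of a $p$-harmonic function $\psi$ on $\mathbb R^d\setminus\{0\}$ is $\int|\nabla\psi|^{p-2}\nabla\psi\cdot\nabla\varphi$, where $\varphi$ is any cutoff equal to $1$ near $0$.

We use the following compactness property. Suppose that $\operatorname{div}(a_j|\nabla\psi_j|^{p-2}\nabla\psi_j)=e_j$ on annuli exhausting $\mathbb R^d\setminus\{0\}$. Suppose that the gradients are locally bounded in $L^p$ and that, locally uniformly, $a_j$ tends to a positive constant and $e_j\to0$. After subtracting constants, a subsequence converges locally uniformly to some $\psi$, by (E2). Testing with a cutoff times $\psi_j-\psi$ and using monotonicity gives strong convergence in $W^{1,p}_{\rm loc}$. Thus $\psi$ is $p$-harmonic, and fluxes and the values of $H$ converge.

**Step 1: a $p$-harmonic $\psi$ with bounded $H_\psi$ equals $\lambda\Gamma$ plus a constant.**

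Suppose $p<d$. By Poincaré's inequality and (E1), $\psi$ oscillates by $O(t^{-s})$ on $S_t$. After subtracting its limit at infinity, $|\psi|\lesssim\Gamma$. Let $\lambda_+=\sup\psi/\Gamma$.

The dilations $t^s\psi(t\,\cdot)$ all have the same flux. A suitable limit of them touches $\lambda_+\Gamma$ from below on the unit sphere. This limit equals $\lambda_+\Gamma$. If $\lambda_+=0$, that follows from (E3). Otherwise the two gradients agree and are nonzero at each contact point. The difference then solves a linear uniformly elliptic equation nearby, and the strong maximum principle makes the contact set open.

Hence the flux of $\psi$ is $|\lambda_+|^{p-2}\lambda_+$. The same argument applies to $\inf\psi/\Gamma$, so the supremum and infimum coincide.

Suppose $p=d$. Choose $\lambda\Gamma$ with the same flux as $\psi$, and put $\eta=\psi-\lambda\Gamma$. Test the difference of the two equations with $\chi\eta$, where $\chi$ varies only on $S_{t_1}$ and $S_{t_2}$. Since the fluxes agree, we may subtract the mean of $\eta$ on each shell. Monotonicity and Poincaré's inequality give
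$$\int_{2t_1<|x|<t_2}|\nabla\eta|^d\lesssim\|\nabla\eta\|_{L^d(S_{t_1})}+\|\nabla\eta\|_{L^d(S_{t_2})}.$$
The right side is bounded, so $\nabla\eta\in L^d$. The right side therefore tends to zero as $t_1\to0$ and $t_2\to\infty$, and $\eta$ is constant.

**Step 2: choice of $\gamma$.** For all sufficiently small $\gamma>0$, no $p$-harmonic function of zero flux satisfies
$$H_\psi(1)=1,\qquad H_\psi(t)\le\max(t,1/t)^{2\gamma}\quad\text{for all }t. \tag{17}$$
Otherwise, compactness as $\gamma\to0$ would give a nonconstant function with zero flux and $H\le1$, contrary to Step 1. Fix such a $\gamma<d-s$.

**Step 3: $H_v$ is bounded near $0$.** By (E1), $|v(x)|\lesssim|x|^{-s-\gamma}$ near $0$, and $H_v(t)\lesssim t^{-\gamma}$ on some interval $(0,t_0]$.

Suppose that $H_v(t_j')\to\infty$. Choose $t_j\in(0,t_0]$ maximizing
$$H_v(t)\min(t/t_j',\,t_j'/t)^{2\gamma}.$$
The maximum exists because this expression vanishes as $t\to0$. Then $H_j:=H_v(t_j)\to\infty$, and so $t_j\to0$. By maximality, $\psi_j=t_j^sv(t_j\,\cdot)/H_j$ satisfies (17) for $t\le t_0/t_j$.

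Since $(s+1)(p-1)=d-1$, the function $\psi_j$ solves the equation with coefficient $a_j=a(t_j\,\cdot)$ and right side
$$e_j=H_j^{1-p}\,m\,t_j^d\,v(t_j\,\cdot).$$
This tends to zero locally uniformly, because $s+\gamma<d$. Moreover,
$$\int a_j|\nabla\psi_j|^{p-2}\nabla\psi_j\cdot\nabla\varphi=H_j^{1-p}\Big(b-m\int v\,\varphi(\cdot/t_j)\Big)\to0.$$
A limit of $\psi_j$ therefore contradicts Step 2.

**Step 4: asymptotics.** Take any $t_j\to0$ and repeat the rescaling with $H_j$ replaced by $1$. Every limit has bounded $H$ and flux $b/a(0)$. By Step 1 it equals $\lambda\Gamma$ up to a constant.

Strong convergence of the gradients gives the assertion about $Z$. Uniform convergence shows that $v-\lambda\Gamma$ oscillates by $o(t^{-s})$ on $\overline{S_t}$. Summing over dyadic shells gives $v-\lambda\Gamma=o(\Gamma)$. ∎

### Proof of Lemma 6

Let
$$L_n=\max_{i\le l,\ t>0}t^{-\tau}\int_{B_t(x_i)}|U_n|.$$
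Suppose that $L_n\to\infty$ along a subsequence, with the maximum attained at a fixed $i$ and at $t=r_n$. Since $L_n\lesssim r_n^{d-\tau}\sigma^{\tau'-d}$, we have $r_n\ge\sigma^{1-\varepsilon}$ with $\varepsilon=(\tau'-\tau)/(d-\tau)$. After passing to a further subsequence, there are two cases.

- If $r_n\to0$, use the local zoom $v_n=U_n(x_i+r_n\,\cdot)/(L_nr_n^{\tau-d})$. Then $\int_{B_t}|v_n|\le t^\tau$, with equality at $t=1$.
- If $r_n\gtrsim1$, use the global zoom $v_n=U_n/L_n$. The same upper bound holds around every label, $\|v_n\|_1\gtrsim1$, and $\int v_n\to0$.

We may assume that the coefficients $m_n$ of the new zoom converge in $[0,\infty]$. Lemma 3 gives a limit $v$. The bound $t^\tau$ extends the $L^1$ convergence across the punctures. Hence $v\ne0$, so $m<\infty$ and $v$ is an $m$-solution.

Under (a), condition (7) holds by the last part of Lemma 4. Under (b), the new zoom, of scale $r$, has source coefficient $\theta_n(r^\gamma/L_n)^{p-1}\to0$. So its charges vanish, and Lemma 5 gives (7).

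Under either assumption $\tau<d+1-d/p$, and Lemma 4 shows that $v$ is constant. On $\mathbb R^d$ this constant is zero because $\tau<d$. On $\mathbb T$ it is zero because $\int v=0$. Both conclusions contradict $v\neq0$. ∎

### Proof of Theorem 1

(i) The global zoom $u_n/N_n$ has $L^1$ norm at most one. By Lemma 3, every subsequence has a further subsequence converging to zero or to an $m$-solution. The limit is integrable by Fatou's lemma, so it is constant by Lemma 4.

(ii) Apply Lemma 2 with $N=1$. We have $|\int u_n|\le1$ and
$$\theta_nQ_n=\sigma^{-d(p-1)-o(1)}/\kappa\le\sigma^{\varepsilon-d(p-1)-o(1)}.$$
For $p=1$ the second alternative is impossible, so $\|u_n\|_\infty\le3$. For every $p\le p_*$, we conclude that $\|u_n\|_\infty\le\sigma^{\tau'-d}$ for some $\tau'\in(0,d)$.

Thus $f_n=CVu_n\to0$ uniformly. The hinge loss is affine near $0$, so eventually $q_i=y_i/l$ and $\int u_n=\frac1l\sum_iy_i$.

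By Lemma 6(a), $u_n$ is bounded in $L^1$ and has uniformly small mass near $P$. By (i), it is precompact in $L^1(\mathbb T)$ with constant limit points. Its integral identifies the constant. ∎

### Proof of Theorem 2

First apply Lemma 2 with $N=1$, so that $\theta_n=1/\beta\lesssim1$. It gives $\|u_n\|_\infty\le\sigma^{-s-o(1)}$ if $p\le d$, and $\|u_n\|_\infty\lesssim1$ if $p>d$. Since $s<d$, we obtain $f_n\to0$ uniformly. Hence $q_i=y_i/l$ eventually.

Now take the global zoom $v_n$ with $N=\beta^{-1/(p-1)}$. Then $\theta_n=1$ and $m_n=N\to m$. The mean $\int v_n=\sum_iy_i/(lm_n)$ is bounded, and it vanishes when $m=0$.

**Case $p\le d$.** Lemma 2 gives $\|v_n\|_\infty\le\sigma^{-s-o(1)}$, so Lemma 6(b) applies. Together with Lemma 3, it shows that $v_n$ is precompact in $L^1(\mathbb T)$. Each limit point is an $m$-solution with charges $y_i/l$, and it satisfies the growth condition of Lemma 5.

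That lemma gives the stated asymptotics. It also gives $\int_{S_t}|Z|\lesssim t$, so $Z\in L^1(\mathbb T)$. Equation (8) holds against test functions that are constant near the labels. It extends to all smooth test functions by approximation with uniformly bounded gradients.

For uniqueness, let $(v_1,Z_1)$ and $(v_2,Z_2)$ be two solutions in the stated class. Lemma 5 applies to both, so $t^{-1}\int_{S_t}|Z_1-Z_2|\to0$ at each label. Let $\chi_t$ vanish within distance $t$ of $P$, equal $1$ beyond distance $2t$, and satisfy $|\nabla\chi_t|\lesssim1/t$. Testing with $\chi_t[v_1-v_2]_L$ gives
$$\int\chi_t(Z_1-Z_2)\cdot\nabla[v_1-v_2]_L+m\int\chi_t(v_1-v_2)[v_1-v_2]_L\to0.$$
Both integrands are nonnegative, and $L$ is arbitrary. Strict monotonicity shows that $v_1-v_2$ is constant. This constant is zero, by the second term if $m>0$ and by the normalization if $m=0$.

**Case $p>d$.** Lemma 2 gives $\|v_n\|_\infty\lesssim1$. Testing (5) with $v_n$ then bounds $\int|Dv_n|^pd\pi$. By Lemma 1 with $W=1$, the sequence is precompact in $L^1(\mathbb T)$, with limit points in $W^{1,p}(\mathbb T)$. By Lemma 3 they solve (8), as above. Testing with the difference of two solutions proves uniqueness.

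In both cases the limit point is unique, so the whole sequence converges. The limit is nonconstant because the right side of (8) is a nonzero atomic measure. ∎
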